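# DECENTRALIZED PHASE RETRIEVAL: A ONE-STAGE PROOF OF RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the recovery theorem of Anonymous (2026) for decentralized phase retrieval from independent Gaussian starts, with its schedule, sample condition, and success probability unchanged. The proof follows one quantity, the estimation error divided by the correlation with the signal. This ratio contracts under a population gradient step, near the saddle points as well as near the solution. The contraction leaves enough margin to absorb sampling and gossip errors as they occur, so a single induction proves the theorem without a reference trajectory or a division into stages. The same induction gives exact linear convergence, with a sample size and a mixing count that do not depend on the target accuracy.

## 1 INTRODUCTION

Real phase retrieval asks for a vector, up to sign, given the squares of its inner products with known sensing vectors. In the decentralized version, the measurements are spread over a network whose nodes talk only to their neighbors. Anonymous (2026, Theorem 1) proved that gossip combined with local gradient steps brings every node close to the same signed signal, even when the nodes start independently.

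That proof has two layers. It first takes an ideal population trajectory through alignment, growth, and refinement. It then bounds the distance from the network to this trajectory, letting errors grow exponentially up to a fixed horizon. The stages appear because distance to the signal is a poor measure of early progress: it barely changes while the correlation is small.

We show that dividing the error by the correlation removes the need for both layers. One algebraic identity shows that a population step multiplies the error by a strictly smaller factor than it multiplies the correlation. The resulting one-step estimate (Lemma 5) tolerates an inexact gradient, so it applies directly to the network average. We also observe that, by positivity, the pooled fourth moments control every local Hessian. This removes the original proof's separate analysis of the sensing-vector norms. The complete proof is in Appendices B–E and uses no external result beyond elementary inequalities and Gaussian moments.

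### 1.1 Related work

**Recovery from random initialization.** Chen et al. (2019) analyzed centralized gradient descent in two stages, with a nearly linear sample size. They derived the population recursion used here and showed that the ratio of the orthogonal component to the signal component decays geometrically. Chen et al. (2023) extend this signal-to-noise argument to matrix factorization. That ratio is the starting point for ours. It measures only an angle, so further arguments are needed to make the norm converge. We add the error along the signal to its numerator.

**Global geometry and Lyapunov methods.** Gilboa et al. (2018) analyze gradient descent for phase retrieval region by region. Fougereux et al. (2024) deduce a benign landscape from closeness of the fourth-moment tensor to its mean, and their Proposition 3.6 is a Hessian comparison of the kind used in our Lemma 6. Moon (2026) studies rank-one matrix factorization through a nested family of certificates different from ours.

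**Distributed optimization.** Treating the network average as an inexact centralized iteration is standard; see Jakovetić et al. (2014). Berahas et al. (2017) study methods with several consensus rounds per gradient step.

**Distributed phase retrieval.** The closest work is Anonymous (2026), which contains the only earlier proof of Theorem 1 that we know. The model, algorithm, and schedule are theirs. We also reuse, with proofs, their initialization estimates, their second-moment bound for the tensor, and their monotone cubic bound for the norm. Our identity (12) is a rearrangement of the recurrence in their refinement stage. Their local convergence result already exploits the common zero of the local gradients, which we use along the whole trajectory. Appendix F compares the two proofs.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Measurements and losses

Let $d\ge3$ and $K\ge2$. The signal $x_\star\in\mathbb R^d$ has norm $r$, with known bounds $0<r_-\le r\le r_+$. Node $i\in\{1,\dots,K\}$ stores $m_i\ge1$ vectors $a_{i,\ell}$ and the intensities $(a_{i,\ell}^\top x_\star)^2$. All $M=\sum_i m_i$ vectors are independent standard Gaussians. The pooled loss and the scaled local gradients are

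$$
F(x)=\frac1{4M}\sum_{i,\ell}\big[(a_{i,\ell}^\top x)^2-(a_{i,\ell}^\top x_\star)^2\big]^2,\qquad
g_i(x)=\frac KM\sum_{\ell}\big[(a_{i,\ell}^\top x)^2-(a_{i,\ell}^\top x_\star)^2\big](a_{i,\ell}^\top x)\,a_{i,\ell},
$$

so that $\nabla F=K^{-1}\sum_i g_i$. Put $F_{\rm pop}=\mathbb EF$. The Gaussian identity $\mathbb E(a^\top x)^2(a^\top u)^2=\|x\|^2\|u\|^2+2\langle x,u\rangle^2$ gives

$$
\nabla F_{\rm pop}(x)=(3\|x\|^2-r^2)x-2\langle x,x_\star\rangle x_\star. \tag{1}
$$

Each of $g_i$, $\nabla F$, and $\nabla F_{\rm pop}$ vanishes at $\pm x_\star$.

### 2.2 Network and initialization

The gossip matrix $W$ is symmetric and doubly stochastic. With $J=\mathbf 1\mathbf 1^\top/K$, it satisfies $\rho=\|W-J\|_2\le\bar\rho<1$. For a $K\times d$ matrix $U$ with rows $u_i$ and row average $\bar u$, define the disagreement $\Delta(U)=K^{-1/2}\|(I-J)U\|_F$. This is a seminorm, and

$$
\frac1K\sum_i\|u_i-\bar u\|\le\Delta(U)\le\max_i\|u_i\|,\qquad
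\|u_i-\bar u\|\le\sqrt K\,\Delta(U),\qquad
\Delta(W^qU)\le\rho^q\Delta(U). \tag{2}
$$

The last bound follows from $(I-J)W^q=(W-J)^q(I-J)$. Multiplication by $W$ preserves the row average.

Fix $0<\tau\le1/4$, and set $\sigma_0=\tau r_-$ and $\gamma_0=\sigma_0/\sqrt K$. Node $i$ starts at $x_i^0=\sigma_0v_i/\sqrt d$, where the $v_i$ are standard Gaussian vectors, independent of each other and of the data.

## 3 ALGORITHM

The GOSSIP-PR method of Anonymous (2026) places $q$ gossip rounds on each side of a local gradient step:

$$
Y^t=W^qX^t,\qquad X^{t+1}=W^q\big[Y^t-\eta\,G(Y^t)\big]. \tag{3}
$$

The rows of $X^t$, $Y^t$, and $G(Y^t)$ are $x_i^t$, $y_i^t$, and $g_i(y_i^t)$. We write $\bar x^t$ for the common row average of $X^t$ and $Y^t$, and set

$$
\Delta_t=\Delta(X^t),\qquad E_{\rm com}(t)=\min_{s=\pm1}\Big(\frac1K\sum_i\|x_i^t-sx_\star\|^2\Big)^{1/2}.
$$

## 4 MAIN RESULTS AND CONVERGENCE ANALYSIS

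### 4.1 The recovery guarantee

Fix $\varepsilon,p,\zeta\in(0,1)$. Appendix A lists the original values of the step size $\eta$, horizon $T$, mixing count $q$, and tolerances $\nu$ and $D$.

**Theorem 1** (Recovery from independent starts; Anonymous, 2026)**.** *Run (3) with the schedule of Appendix A, and suppose that*

$$
M\ge\frac{2d(d+2)(d+4)(d+6)}{\zeta\nu^2}. \tag{4}
$$

*With probability at least $1-p-\zeta-2e^{-d/4}$, a single sign $s_\star\in\{-1,1\}$ satisfies*

$$
\max_i\|x_i^T-s_\star x_\star\|\le\varepsilon r,\qquad E_{\rm com}(T)\le\varepsilon r,\qquad\Delta_T\le D,
$$

*and the vectors $y_i^t$ for $0\le t<T$ and $x_i^t$ for $1\le t\le T$ all have norm at most $R=2r_+$.*

As in the original, nothing is assumed about the batch sizes beyond $m_i\ge1$, or about the norms and correlation signs of the individual starts.

### 4.2 Why one stage suffices

Take $r=1$ and let $\mathbf e$ be one of $\pm x_\star$. Define the correlation, the orthogonal size, and a weighted error by

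$$
\alpha(x)=\langle x,\mathbf e\rangle,\qquad\beta(x)=\|x-\alpha(x)\mathbf e\|,\qquad V(x)=|1-\alpha(x)|+3\beta(x).
$$

The function $V$ is $4$-Lipschitz, and $V(x)\ge\|x-\mathbf e\|$. For $\theta>0$, let

$$
\mathcal S(\theta)=\{x:\ \|x\|\le5/4,\ \ V(x)\le\theta\,\alpha(x)\}. \tag{5}
$$

For large $\theta$ this set contains the weakly correlated initial average. As $\theta\to0$ it shrinks to $\mathbf e$.

On any of these sets, a population step multiplies $\alpha$ by some factor $\lambda$, and multiplies $V$ by at most $\lambda-3\eta/4$. Near the origin, $\lambda>1$ and the correlation grows. Near the solution, $\lambda\approx1$ and the error decays. The ratio $V/\alpha$ contracts in either case, so the proof never has to distinguish them.

### 4.3 Exact global convergence

The induction uses only two properties of the schedule, and neither involves the horizon. We therefore prove the following statement and obtain Theorem 1 by substitution. Set

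$$
\Theta=\frac{3r_+\sqrt d}{\gamma_0\,p}\ \ge1 .
$$

**Proposition 2** (Linear convergence at all times)**.** *Let $0<\eta r^2\le1/12$. Let $\nu,D>0$ and $q\ge1$ be any parameters satisfying (4) and*

$$
\max\Big\{\nu,\frac{KD}r\Big\}\le\frac1{4000\,\Theta},\qquad
\rho^q\le\min\Big\{\frac12,\ \frac D{2\sigma_0},\ \frac D{D+96\eta Kr^3}\Big\}. \tag{6}
$$

*With probability at least $1-p-\zeta/2-e^{-Kd/2}$, a single sign $s_\star$ satisfies*

$$
\max_i\|x_i^t-s_\star x_\star\|\le3r\,\Theta\,(1-\eta r^2/2)^t,\qquad\Delta_t\le D\qquad(t\ge1), \tag{7}
$$

*and the vectors $y_i^t$ for $t\ge0$ and $x_i^t$ for $t\ge1$ all have norm at most $3r/2$.*

**Remark 3** (Budgets independent of accuracy)**.** Choose $\nu=1/(4000\Theta)$ and $D=\nu r_-/K$. Then (4) and (6) can be met with

$$
M=O\Big(\frac{(r_+/r_-)^2Kd^5}{\tau^2p^2\zeta}\Big),\qquad q=O\Big(\frac{\log\Theta}{1-\bar\rho}\Big).
$$

Thus one finite dataset and one mixing count give every accuracy. Anonymous (2026, Remark 2) lists arbitrary accuracy at a fixed sample size as an open problem.

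## 5 CONCLUSION AND LIMITATIONS

Recovery from independent starts follows from one contracting ratio and one induction, which also gives exact convergence. The sample bound still comes from a uniform tensor estimate, and order $d^5$ is far above the nearly linear centralized bound of Chen et al. (2019). The argument uses the common zero of the local gradients, so it does not cover noisy measurements as written.

## AI USE STATEMENT

An AI system developed the proof and wrote this paper. The proof has not been checked by a proof assistant.

## A PARAMETER SCHEDULE AND NORMALIZATION

The following are equations (12)–(15) of Anonymous (2026), with the intermediate constants substituted. For a fixed $0<c_0\le1/12$,

$$
\begin{aligned}
&\eta=\frac{c_0}{r_+^2},\qquad
\Lambda=\frac{16r_+\sqrt d}{\gamma_0p\varepsilon},\qquad
T=4\Big\lceil\frac{\log\Lambda}{\eta r_-^2}\Big\rceil+1,\\
&A=1+39\eta r_+^2,\qquad B=\sqrt d+\sqrt{2\log(2M/\zeta)},\\
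&\nu=\frac{39\,\varepsilon r_-}{80\,r_+A^T},\qquad
D=\min\Big\{\frac{\varepsilon r_-}{4\sqrt K},\ \frac{3\varepsilon r_-}{8KB^4A^T}\Big\},\\
&C_D=(1+13\eta KB^4r_+^2)D+10\eta KB^4r_+^3,\qquad
q=\Big\lceil\frac{\log\max\{2,\,2\sigma_0/D,\,C_D/D\}}{-\log\bar\rho}\Big\rceil.
\end{aligned} \tag{8}
$$

If $W=J$, one takes $q=1$. These formulas are used only in Appendix E.2.

**Normalization.** Divide the signal, the iterates, and $r_\pm,\sigma_0,\gamma_0,D,C_D$ by $r$, and replace $\eta$ by $\eta r^2$. This preserves the update, the schedule, and both statements. From now on, therefore,

$$
r=1,\qquad r_-\le1\le r_+,\qquad0<\eta\le1/12 .
$$

## B THE INITIAL AVERAGE

Choose $s_\star$ so that $\mathbf e=s_\star x_\star$ has $\langle\bar x^0,\mathbf e\rangle\ge0$, and use this $\mathbf e$ in (5).

**Lemma 4** (Initialization)**.** *With probability at least $1-p-e^{-Kd/2}$, we have $\bar x^0\in\mathcal S(\Theta)$ and $\Delta_0\le2\sigma_0$.*

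*Proof.* The variable $\sqrt d\,\langle\bar x^0,x_\star\rangle/\gamma_0$ is standard normal, with density below $1/2$. Hence $\alpha(\bar x^0)\ge\gamma_0p/\sqrt d\ge3/\Theta$ except with probability $p$. For $Z=\sum_i\|v_i\|^2$, Markov's inequality gives

$$
\mathbb P\{Z>4Kd\}\le e^{-Kd}\,\mathbb Ee^{Z/4}=e^{-Kd}2^{Kd/2}\le e^{-Kd/2}.
$$

Outside these two events, $\|\bar x^0\|^2+\Delta_0^2=\sigma_0^2Z/(Kd)\le(2\sigma_0)^2\le1/4$, and so $V(\bar x^0)\le1+3/2\le\Theta\,\alpha(\bar x^0)$. □

## C ONE INEXACT GRADIENT STEP

**Lemma 5** (Contraction of the ratio)**.** *If $x\in\mathcal S(\theta)$ and $\|\xi\|\le\frac1{80}\min\{\theta,1/\theta\}$, then*

$$
x-\eta\big(\nabla F_{\rm pop}(x)+\xi\big)\in\mathcal S\big((1-\eta/2)\theta\big). \tag{9}
$$

*Proof.* Write $\alpha=\alpha(x)$ and $\beta=\beta(x)$; both lie in $[0,5/4]$. By (1), the exact step is

$$
z=x-\eta\nabla F_{\rm pop}(x)=\lambda\alpha\,\mathbf e+(\lambda-2\eta)(x-\alpha\mathbf e),\qquad\lambda=1+3\eta(1-\alpha^2-\beta^2). \tag{10}
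$$

Since $3\eta\le1/4$ and $\|x\|^2+\alpha<3$,

$$
5/4\ \ge\ \lambda\ \ge\ \lambda-2\eta\ \ge\ \lambda-3\eta(1+\alpha)=1-3\eta(\|x\|^2+\alpha)>0. \tag{11}
$$

The definition of $\lambda$ gives the identity

$$
1-\lambda\alpha=\big[\lambda-3\eta(1+\alpha)\big](1-\alpha)+3\eta\beta^2. \tag{12}
$$

Therefore $\alpha(z)=\lambda\alpha$, while

$$
V(z)\le(\lambda-3\eta)|1-\alpha|+3\beta(\lambda-2\eta+\eta\beta)\le(\lambda-3\eta/4)\,V(x).
$$

Put $\theta'=(1-\eta/2)\theta$. We have $V(x)\le\theta\alpha$, and hence also $1\le\alpha+V(x)\le(1+\theta)\alpha$. It follows that

$$
\theta'\alpha(z)-V(z)\ \ge\ \eta\theta\alpha\Big(\frac34-\frac\lambda2\Big)\ \ge\ \frac{\eta\theta}{8(1+\theta)}\ \ge\ (4+\theta)\,\eta\|\xi\|,
$$

where the last step uses $(1+\theta)(4+\theta)\le10\max\{1,\theta^2\}$. The function $\theta'\alpha(\cdot)-V(\cdot)$ is $(4+\theta)$-Lipschitz, so it is nonnegative at $z-\eta\xi$.

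It remains to check the norm. By (10) and (11), $\|z\|\le\lambda\|x\|=\phi(\|x\|)$, where $\phi(v)=v+3\eta v(1-v^2)$. On $[0,5/4]$ we have $\phi'\ge1-12\eta\ge0$. Thus $\|z\|\le\phi(5/4)\le5/4-\eta$, and $\|\xi\|\le1$ gives $\|z-\eta\xi\|\le5/4$. □

## D ONE EVENT FOR THE DATA

**Lemma 6** (Pooled and local Lipschitz bounds)**.** *Suppose that $\nu\le1$ and (4) holds. With probability at least $1-\zeta/2$, on the ball $\|x\|\le3/2$ the map $\nabla F-\nabla F_{\rm pop}$ is $8\nu$-Lipschitz and every $g_i$ is $32K$-Lipschitz.*

*Proof.* Let $Q=M^{-1}\sum_{i,\ell}a_{i,\ell}^{\otimes4}$. By independence,

$$
\mathbb E\|Q-\mathbb EQ\|_F^2\le\frac{\mathbb E\|a\|^8}M=\frac{d(d+2)(d+4)(d+6)}M\le\frac{\zeta\nu^2}2 .
$$

By Markov's inequality, $\|Q-\mathbb EQ\|_F\le\nu$ with probability at least $1-\zeta/2$. Work on this event. For any $x$ and any unit vector $u$, Cauchy–Schwarz shows that

$$
Q(x,u):=\langle Q,x\otimes x\otimes u\otimes u\rangle=\frac1M\sum_{i,\ell}(a_{i,\ell}^\top x)^2(a_{i,\ell}^\top u)^2
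$$

is within $\nu\|x\|^2$ of its mean $\|x\|^2+2\langle x,u\rangle^2$. In particular, $Q(x,u)\le4\|x\|^2$. Differentiation gives

$$
u^\top\nabla^2F(x)u=3Q(x,u)-Q(x_\star,u),\qquad
|u^\top\nabla g_i(x)u|\le K\big[3Q(x,u)+Q(x_\star,u)\big].
$$

The inequality holds because the summands of $Q(\cdot,u)$ are nonnegative, so the sum over one node is at most the pooled sum. The symmetric matrices $\nabla^2F(x)-\nabla^2F_{\rm pop}(x)$ and $\nabla g_i(x)$ therefore have norms at most $\nu(3\|x\|^2+1)$ and $4K(3\|x\|^2+1)$, respectively. On the ball, $3\|x\|^2+1\le8$. □

## E NETWORK INDUCTION AND PROOF OF RECOVERY

### E.1 Proof of Proposition 2

Work on the events of Lemmas 4 and 6, whose intersection has the stated probability. Set $\theta_t=\Theta(1-\eta/2)^t$ and $w_t=\min\{1,\theta_t\}$. We prove by induction that

$$
\bar x^t\in\mathcal S(\theta_t),\qquad\Delta(Y^t)\le Dw_t. \tag{13}
$$

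For $t=0$ this follows from Lemma 4, since $w_0=1$ and $2\sigma_0\rho^q\le D$.

Assume (13) at time $t$. The distance $\|\bar x^t-\mathbf e\|$ is at most $V(\bar x^t)\le5\theta_t/4$. It is also at most $2$, because $\alpha(\bar x^t)\ge0$ and $\|\bar x^t\|\le5/4$. By (2) and (6), each $y_i^t$ is within $\sqrt KDw_t\le w_t/4$ of $\bar x^t$. Hence

$$
\|\bar x^t-\mathbf e\|\le2w_t,\qquad\|y_i^t-\mathbf e\|\le3w_t,\qquad\|y_i^t\|\le3/2. \tag{14}
$$

*The average.* Averaging (3) gives $\bar x^{t+1}=\bar x^t-\eta(\nabla F_{\rm pop}(\bar x^t)+\xi)$, where

$$
\xi=\frac1K\sum_i\big[g_i(y_i^t)-g_i(\bar x^t)\big]+(\nabla F-\nabla F_{\rm pop})(\bar x^t).
$$

Since $\nabla F-\nabla F_{\rm pop}$ vanishes at $\mathbf e$, Lemma 6 and (6) yield

$$
\|\xi\|\le(32KD+16\nu)\,w_t\le\frac{w_t}{80\,\Theta}\le\frac{\min\{\theta_t,1/\theta_t\}}{80}.
$$

The last step uses $\Theta\ge\max\{1,\theta_t\}$. Lemma 5 now gives $\bar x^{t+1}\in\mathcal S(\theta_{t+1})$.

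*The disagreement.* Since $g_i(\mathbf e)=0$, Lemma 6 and (14) give $\|g_i(y_i^t)\|\le96Kw_t$. By (2) and (6),

$$
\Delta_{t+1}\le\rho^q(D+96\eta K)\,w_t\le Dw_t\le2Dw_{t+1}. \tag{15}
$$

As $\rho^q\le1/2$, we get $\Delta(Y^{t+1})\le Dw_{t+1}$. This proves (13), and with it (14) and (15), for every $t\ge0$.

Finally, let $t\ge1$. By (15), $\Delta_t\le D$, and each $x_i^t$ is within $2\sqrt KDw_t\le w_t/4$ of $\bar x^t$. Thus $\|x_i^t\|\le3/2$ and $\|x_i^t-\mathbf e\|\le3w_t\le3\theta_t$. □

### E.2 Proof of Theorem 1

We check that the schedule (8) satisfies (6). The definitions give

$$
\Lambda\ge16,\qquad\varepsilon\Lambda\ge3\Theta,\qquad\eta T\ge4\log\Lambda,\qquad A\ge1+39\eta\ge e^\eta,\qquad B\ge2 .
$$

Hence $A^T\ge\Lambda^4\ge16^3\Theta>4000\,\Theta$. Both $\nu$ and $KD$ are at most $A^{-T}$, which gives the first condition. The second follows from the choice of $q$ and the bound $C_D\ge D+160\eta K$. It is automatic when $W=J$.

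Proposition 2 therefore applies. At time $T$ it gives $\Delta_T\le D$ and

$$
E_{\rm com}(T)\le\max_i\|x_i^T-s_\star x_\star\|\le3\Theta e^{-\eta T/2}\le\varepsilon\Lambda\cdot\Lambda^{-2}\le\varepsilon .
$$

The required norms are at most $3/2\le2r_+$, and the failure probability is at most $p+\zeta/2+e^{-Kd/2}\le p+\zeta+2e^{-d/4}$. □

## F COMPARISON WITH THE ORIGINAL PROOF

Table 1: What each proof of Theorem 1 uses.

| Step | Anonymous (2026), Appendices B–F | This paper, Appendices B–E |
|---|---|---|
| Population dynamics | Separate alignment, growth, and refinement estimates | One inequality for one step |
| Transfer to the network | A reference trajectory and a tracking recursion summed over the horizon | The same inequality, applied to the actual average |
| Local gradients | Gradient, Hessian, and heterogeneity bounds from the largest sensing norm | One Lipschitz bound from the pooled event |
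| Probability estimates | Five: small ball, two chi-square tails, tensor, largest sensing norm | Three: small ball, one chi-square tail, tensor |
| Conclusion | Accuracy $\varepsilon$ at time $T$ | The same, and linear convergence for all time |
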